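# Short Proofs for Model Selection in High-Dimensional Time Series Models with Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (2017) studied the orthogonal greedy algorithm (OGA) for high-dimensional time series regression with measurement errors, obtaining a uniform rate for its prediction error and the selection consistency of OGA+HDIC+Trim. We give short, self-contained proofs of both results. The rate follows from a deterministic greedy inequality and an $\ell_1$ bound on least squares coefficients. Consistency follows from an $\ell_\infty$ bound on the same coefficients. No noiseless or weak greedy algorithm is used, and no sample covariance matrix is inverted.

**Keywords:** Greedy algorithm, information criterion, measurement error, sure screening, time series.

## 1 Introduction

Let
$$y_t=\beta^Tx_t+\xi_t,\qquad w_t=x_t+\eta_t,\qquad t=1,\dots,n,$$
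where $x_t,\eta_t\in\mathbb R^p$ and only $(y_t,w_t)$ is observed. Any measurement error in the response is included in $\xi_t$. The process $(x_t,\eta_t,\xi_t)$ is stationary with mean zero, and its three components are independent at each fixed $t$. Their covariances are $\Sigma_x$, $\Sigma_\eta=\mathrm{diag}(\sigma^2_{\eta_1},\dots,\sigma^2_{\eta_p})$ and a constant $\sigma_\xi^2>0$. The model may change with $n$, and $p$ may far exceed $n$.

Put $R=E(w_tw_t^T)=\Sigma_x+\Sigma_\eta$ and $U=R^{-1}\Sigma_\eta\beta$. The population regression of $y_t$ on $w_t$ has coefficient vector $\beta^\star=\beta-U$, and
$$RU=\Sigma_\eta\beta,\qquad R\beta^\star=\Sigma_x\beta. \tag{1.1}$$

Ing and Lai (2011) combined OGA with a high-dimensional information criterion (HDIC) and a trimming step. Huang (2017) extended their theory to the model above under polynomial moment conditions. In that work the rate is obtained by comparing OGA with a weak greedy algorithm (Temlyakov, 2000) run on noiseless responses. This requires a bound, uniform over submodels, on the difference between noisy and noiseless scores, and hence estimates for inverse sample covariance matrices. A case distinction on the size of the scores and a separate variance bound complete the argument. Comparison with a population or noiseless algorithm is also the method of Ing (2020) and of Huang, Ing and Tsay (2025). For consistency, Huang (2017) expands differences of residual sums of squares into quadratic forms and bounds them one at a time, separately for underfitting, overfitting and trimming.

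Our tools have the following sources. The greedy inequality in Section 2 is that of Barron, Cohen, Dahmen and DeVore (2008, Theorem 2.3). Sancetta (2016) used such inequalities for dependent data, obtaining optimal rates for OGA under geometric mixing and slower rates without mixing. We use it as one uses the basic inequality for the Lasso (Bühlmann and van de Geer, 2011). Our $\ell_1$ bound is a sample counterpart of the uniform Baxter inequality of Ing (2020), and our $\ell_\infty$ bound is related to the invertibility factors of Ye and Zhang (2010). Inequality (4.2) is a form of the transfer principle of Oliveira (2013), proved by Maurey's sampling argument. Bounding from below the gain of every step made before the true model is covered goes back to Wang (2009); see also Cheng, Feng, Li and Lian (2018).

The point of this paper is that the normal equations control the fitted coefficients of every small model, and that this control can replace the machinery described above. In $\ell_1$, it turns the greedy inequality into the prediction rate by Hölder's inequality. In $\ell_\infty$, it determines whether adding one variable raises or lowers HDIC, which settles underfitting, overfitting and trimming together. We prove all four theorems of Huang (2017), with the same numbering and with a wider range of penalties. Two hypotheses that are tacit there are made explicit in Section 4. Beyond elementary inequalities, the only result we quote is Burkholder's inequality.

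Section 2 defines OGA and gives two deterministic inequalities. Section 3 proves the convergence rate, and Section 4 proves sure screening and consistency. Four short verifications are collected in the Appendix.

## 2 OGA and Two Deterministic Inequalities

Let $Y$ and $\boldsymbol\xi$ be the vectors with entries $y_t$ and $\xi_t$. Let $W,X,Z$ be the matrices with rows $w_t^T,x_t^T,\eta_t^T$, and let $\mathbf w_j$ be the $j$th column of $W$. On $\mathbb R^n$ we use the inner product $\langle f,g\rangle_n=f^Tg/n$ and its norm $\|\cdot\|_n$. For $b\in\mathbb R^p$, set
$$\hat R=\frac{W^TW}{n},\qquad \Delta=\max_{i,j}|\hat R_{ij}-R_{ij}|,\qquad \nu(b)=\max_j|\langle Y-Wb,\mathbf w_j\rangle_n|.$$

For $J\subseteq\{1,\dots,p\}$, let $\hat\beta(J)\in\mathbb R^p$ minimize $\|Y-Wb\|_n$ among vectors $b$ supported on $J$. Write
$$e_J=Y-W\hat\beta(J),\qquad \hat\sigma_J^2=\|e_J\|_n^2,\qquad \hat\mu_{J,j}=\frac{|\langle e_J,\mathbf w_j\rangle_n|}{\|\mathbf w_j\|_n},$$
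with $0/0=0$. The normal equations say that $e_J$ is orthogonal to $\mathbf w_j$ for $j\in J$. Regressing $e_J$ on a single column shows that
$$\hat\sigma_J^2-\hat\sigma^2_{J\cup\{j\}}\ge\hat\mu_{J,j}^2. \tag{2.1}$$

OGA starts from $\hat J_0=\emptyset$ and forms $\hat J_{k+1}$ by adding an index $\hat j_{k+1}\notin\hat J_k$ with the largest score $\hat\mu_{\hat J_k,j}$. It runs for $K_n\le p$ steps. Its fit after $m$ steps is $\hat y_m(w)=w^T\hat\beta(\hat J_m)$.

Fix any $b\in\mathbb R^p$ and let $B=\sum_j|b_j|\,\|\mathbf w_j\|_n$. The first inequality is
$$\|Wv\|_n^2\le\frac{4B^2}{m}+2\nu(b)\|v\|_1,\qquad v=\hat\beta(\hat J_m)-b,\quad m\ge1. \tag{2.2}$$
To prove it, put $h=Y-Wb$ and $d_k=\hat\sigma^2_{\hat J_k}-\|h\|_n^2$. For $k<m$ and $e=e_{\hat J_k}$, the normal equations give
$$d_k\le2\langle e,e-h\rangle_n=2\langle e,Wb\rangle_n\le2B\max_j\hat\mu_{\hat J_k,j}.$$
If $d_m>0$, then $d_0\ge\dots\ge d_m>0$, and (2.1) yields
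$$d_k-d_{k+1}\ge\frac{d_k^2}{4B^2}\ge\frac{d_kd_{k+1}}{4B^2}.$$
Thus $1/d_k$ grows by at least $1/(4B^2)$ at each step, so $d_m\le4B^2/m$. This also holds if $d_m\le0$. Since $d_m=\|Wv\|_n^2-2\langle h,Wv\rangle_n$, Hölder's inequality gives (2.2).

The second inequality holds for every $J$ and every $j$:
$$|(Rv)_j|\le\nu(b)+\Delta\|v\|_1+|\langle e_J,\mathbf w_j\rangle_n|,\qquad v=\hat\beta(J)-b. \tag{2.3}$$
Indeed, $(\hat Rv)_j=\langle Y-Wb-e_J,\mathbf w_j\rangle_n$, and replacing $\hat R$ by $R$ costs at most $\Delta\|v\|_1$. The last term of (2.3) vanishes when $j\in J$.

## 3 Uniform Convergence Rate of the Prediction Error

We work under the conditions of Huang (2017), with all bounds uniform in $n$. Let $q_2>q_1\ge2$ and
$$r_n=p^{1/q_1}/\sqrt n.$$
Suppose that $\{\xi_t\}$ is a martingale difference sequence for a filtration $\{\mathcal F_t\}$ and that $w_t$ is $\mathcal F_{t-1}$-measurable. Suppose also that each $\{\eta_{tj}\}$ is a martingale difference sequence for a filtration $\{\tilde{\mathcal F}_t\}$ and that $x_t$ is $\tilde{\mathcal F}_{t-1}$-measurable.

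**(C1)** For some constant $C$ and all $t,j$, almost surely,
$$E|x_{tj}|^{2q_1}\le C,\qquad E\big[|\eta_{tj}|^{2q_1}\mid\tilde{\mathcal F}_{t-1}\big]\le C,\qquad E\big[|\xi_t|^{q_1}\mid\mathcal F_{t-1}\big]\le C.$$

**(C2)** With $\hat\Sigma_x=X^TX/n$,
$$\max_{i,j}E\big|\sqrt n(\hat R-R)_{ij}\big|^{2q_2}=O(1),\qquad \max_{i,j}E\big|\sqrt n(\hat\Sigma_x-\Sigma_x)_{ij}\big|^{2q_2}=O(1).$$

**(C3)** $\|\beta\|_1=O(1)$.

**(C4)** $\|U\|_1=O(1)$.

**(C5)** $r_n\to0$.

By (C3) and (C4), $\|\beta^\star\|_1=O(1)$. By (C1), the constant $A=1+\sup_n\max_jR_{jj}$ is finite. Let $R(J)=(R_{ij})_{i,j\in J}$ and $\gamma_i(J)=(R_{ji})_{j\in J}$. We abbreviate "with probability tending to one" to w.h.p.

**Theorem 1.** *Assume* (C1)–(C5) *and $K_n=O(r_n^{-1})$. Suppose that, for some constants $\delta,C^\star>0$,*
$$\min_{1\le\#(J)\le K_n}\lambda_{\min}(R(J))>\delta,\qquad \max_{1\le\#(J)\le K_n,\ i\notin J}\|R^{-1}(J)\gamma_i(J)\|_1<C^\star. \tag{3.1}$$
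*Then*
$$\max_{1\le m\le K_n}\frac{n^{-1}\sum_{t=1}^n\big(\hat y_m(w_t)-\beta^{\star T}w_t\big)^2}{m^{-1}+mn^{-1}p^{2/q_1}}=O_p(1).$$

**Proof.** The only probabilistic input is the pair of bounds
$$K_n\Delta=o_p(1),\qquad \nu(\beta^\star)=O_p(r_n), \tag{3.2}$$
verified in the Appendix. In particular, w.h.p. all entries of $\hat R$ are at most $A$ in absolute value.

Let $J=\hat J_m$ and $v=\hat\beta(J)-\beta^\star$. Since $v_i=-\beta_i^\star$ for $i\notin J$,
$$v_J=R^{-1}(J)(Rv)_J+\sum_{i\notin J}\beta_i^\star R^{-1}(J)\gamma_i(J).$$
For any $u\in\mathbb R^m$, (3.1) gives $\|R^{-1}(J)u\|_1\le\sqrt m\,\|u\|_2/\delta\le K_n\|u\|_\infty/\delta$. Hence, by (2.3) and (3.1),
$$\|v\|_1\le(1+C^\star)\|\beta^\star\|_1+\frac{K_n}{\delta}\big(\nu(\beta^\star)+\Delta\|v\|_1\big).$$
Since $K_n\Delta\le\delta/2$ w.h.p., it follows that w.h.p., for all $m\le K_n$,
$$\|v\|_1\le V_n:=2(1+C^\star)\|\beta^\star\|_1+2K_n\nu(\beta^\star)/\delta=O_p(1). \tag{3.3}$$
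Inserting this in (2.2), we get w.h.p., for all $m\le K_n$,
$$m\|Wv\|_n^2\le4A\|\beta^\star\|_1^2+2K_n\nu(\beta^\star)V_n=O_p(1). \tag{3.4}$$
The bound does not depend on $m$. The numerator in the theorem is $\|Wv\|_n^2$ and the denominator is at least $1/m$, so the theorem follows. ∎

## 4 Sure Screening and Consistency of Model Selection

Let $N=\{j:\beta_j\ne0\}$. The strong sparsity condition is as follows.

**(C6)** There are $L_n>0$ with $L_n\to0$ and $L_n^2/r_n\to\infty$ such that, for all $j\in N$,
$$|\beta_j|\ge\frac{\max_i\sigma_{\eta_i}^2\,\|\beta\|_1}{\lambda_{\min}(\Sigma_x)+\min_i\sigma^2_{\eta_i}}+L_n.$$

OGA must also run long enough:
$$K_nL_n^2\to\infty. \tag{4.1}$$

**Remark.** By (C6), condition (4.1) is automatic when $K_n$ has exact order $r_n^{-1}$. Huang (2017) does not list it among the hypotheses, but assumes it in the first line of the proof of Theorem 2, in the form $\lfloor aL_n^{-2}\rfloor=o(K_n)$. Some lower bound on $K_n$ is unavoidable, as the case $K_n=1$, $\#(N)=2$ shows.

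**Theorem 2.** *Under the assumptions of Theorem 1,* (C6) *and* (4.1), $P(N\subseteq\hat J_{K_n})\to1$.

**Proof.** The fraction in (C6) is an upper bound for $\|R^{-1}\Sigma_\eta\beta\|_2=\|U\|_2$. Hence $|\beta_j^\star|\ge L_n$ for $j\in N$. The vector $\beta^\star$ need not vanish outside $N$, so we extend the eigenvalue bound in (3.1) to vectors that are not sparse. The Appendix shows that
$$\delta\|v\|_2^2\le v^TRv+A\|v\|_1^2/K_n\qquad\text{for all }v\in\mathbb R^p. \tag{4.2}$$
Take $v=\hat\beta(\hat J_{K_n})-\beta^\star$. By (3.2)–(3.4) and (4.1),
$$\delta\|v\|_2^2\le\|Wv\|_n^2+(\Delta+A/K_n)\|v\|_1^2=O_p(K_n^{-1})=o_p(L_n^2).$$
An index $j\in N\setminus\hat J_{K_n}$ would have $|v_j|=|\beta_j^\star|\ge L_n$, so w.h.p. there is none. ∎

Now define
$$\mathrm{HDIC}(J)=n\log\hat\sigma_J^2+\#(J)\,\omega_np^{2/q_1},$$
where
$$\omega_n\to\infty,\qquad \omega_nr_n^2=o(L_n^2). \tag{4.3}$$
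Huang (2017) requires $\omega_nr_n^2=o(L_n^4)$, which is more restrictive. Let $\hat k_n$ minimize $\mathrm{HDIC}(\hat J_k)$ over $1\le k\le K_n$. Let $\tilde k_n$ be the first $k$ in this range with $N\subseteq\hat J_k$, or $K_n$ if there is none. The remaining conditions are these.

**(C7)** $\|U\|_1=O(r_n)$.

**(C8)** $\max_tE\xi_t^4=O(1)$, and $E(\xi_t^2\xi_{t+h}^2)\to\sigma_\xi^4$ as $h\to\infty$.

**Theorem 3.** *Under the assumptions of Theorem 2,* (C7), (C8) *and* (4.3), $P(\hat k_n=\tilde k_n)\to1$.

**Proof.** Condition (C7) lets us centre at the sparse vector $\beta$ instead of $\beta^\star$, because w.h.p.
$$\nu:=\nu(\beta)\le\nu(\beta^\star)+A\|U\|_1=O_p(r_n).$$
Call $J$ *admissible* if $\#(J\cup N)\le K_n$. In the Appendix we deduce from (2.3) that there are constants $M,c_1,c_2>0$ such that w.h.p., for all admissible $J$,
$$\|\hat\beta(J)-\beta\|_\infty\le M\Big(\nu+\max_{i\in N\setminus J}|\langle e_J,\mathbf w_i\rangle_n|\Big), \tag{4.4}$$
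$$c_1\le\hat\sigma_J^2\le c_2. \tag{4.5}$$
An empty maximum is zero. The statements below hold w.h.p., simultaneously for all admissible $J'=J\cup\{j\}$ with $j\notin J$.

*Case (a): $N\not\subseteq J$ and $\hat\mu_{J,j}\ge\max_{i\in N\setminus J}\hat\mu_{J,i}$.* The left side of (4.4) is at least $L_n$, while $\nu=o_p(L_n)$. Hence $\hat\mu_{J,j}\ge L_n/(2M\sqrt A)$, and (2.1) gives
$$\hat\sigma_J^2-\hat\sigma_{J'}^2\ge L_n^2/(4AM^2). \tag{4.6}$$

*Case (b): $N\subseteq J$.* Here $\beta_j=0$, so (4.4) applied to $J'$ gives $|\hat\beta_j(J')|\le M\nu$. Setting this coefficient to zero leaves a vector supported on $J$, with residual $e_{J'}+\hat\beta_j(J')\mathbf w_j$. The two summands are orthogonal, so
$$\hat\sigma_J^2-\hat\sigma_{J'}^2\le AM^2\nu^2. \tag{4.7}$$

By (4.5), the difference $\log\hat\sigma_J^2-\log\hat\sigma_{J'}^2$ lies between $c_2^{-1}$ and $c_1^{-1}$ times $\hat\sigma_J^2-\hat\sigma_{J'}^2$. The penalty per variable in $\mathrm{HDIC}/n$ is $\omega_nr_n^2$. By (4.3), $\omega_nr_n^2=o(L_n^2)$ and $\nu^2=o_p(\omega_nr_n^2)$. Therefore
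$$\mathrm{HDIC}(J')<\mathrm{HDIC}(J)\ \text{ in case (a)},\qquad \mathrm{HDIC}(J')>\mathrm{HDIC}(J)\ \text{ in case (b)}. \tag{4.8}$$

By Theorem 2, w.h.p. $N\subseteq\hat J_{K_n}$, and then every subset of $\hat J_{K_n}$ is admissible. The step from $\hat J_k$ to $\hat J_{k+1}$ falls under (a) if $1\le k<\tilde k_n$, and under (b) if $\tilde k_n\le k<K_n$. Thus HDIC strictly decreases until $\tilde k_n$ and strictly increases afterwards. ∎

The trimming step keeps the variables whose removal would raise HDIC:
$$\hat N=\big\{j\in\hat J_{\hat k_n}:\mathrm{HDIC}(\hat J_{\hat k_n}\setminus\{j\})>\mathrm{HDIC}(\hat J_{\hat k_n})\big\}\quad\text{if }\hat k_n>1,$$
and $\hat N=\{\hat j_1\}$ if $\hat k_n=1$. This convention of Huang (2017) presupposes $N\ne\emptyset$. If $N$ were empty, Theorem 3 would give $\hat k_n=1$ and $\hat N\ne N$ w.h.p.

**Theorem 4.** *Under the assumptions of Theorem 3, with $N\ne\emptyset$, we have $P(\hat N=N)\to1$.*

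**Proof.** We have w.h.p. both $N\subseteq\hat J_{\hat k_n}$ and (4.8). If $\hat k_n=1$, then $N=\{\hat j_1\}=\hat N$. Otherwise take $j\in\hat J_{\hat k_n}$ and $J=\hat J_{\hat k_n}\setminus\{j\}$. If $j\in N$, then $N\setminus J=\{j\}$, so case (a) applies and $j$ is kept. If $j\notin N$, then case (b) applies and $j$ is removed. ∎

**Remark.** A reader interested only in Theorems 3 and 4 can skip (2.2), (4.2) and Theorems 1 and 2, keeping (3.2). Theorem 2 was used only to obtain $N\subseteq\hat J_{K_n}$, which under (C7) and (C8) also follows by counting. Indeed, $\#(N)\le\|\beta\|_1/L_n=o(K_n)$, so $\hat J_k$ is admissible for $k=\lfloor K_n/2\rfloor$ and large $n$. If $N\not\subseteq\hat J_k$, summing (4.6) over the first $k$ steps gives $kL_n^2\le4AM^2c_2$, contrary to (4.1).

## Appendix

Write $|\zeta|_q=(E|\zeta|^q)^{1/q}$. Bounding a maximum of $q$th powers by their sum gives
$$\Big|\max_{i\le k}|\zeta_i|\Big|_q\le k^{1/q}\max_{i\le k}|\zeta_i|_q. \tag{A.1}$$
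For martingale differences $D_t$ and $q\ge2$, the inequality of Burkholder (1973), followed by Minkowski's inequality, gives
$$\Big|\sum_{t=1}^nD_t\Big|_q\le C_q\Big|\sum_{t=1}^nD_t^2\Big|_{q/2}^{1/2}\le C_q\sqrt n\,\max_t|D_t|_q, \tag{A.2}$$
where $C_q$ depends only on $q$.

**Proof of (3.2).** Let $\alpha=1/q_1-1/q_2\in(0,1)$. By (C2) and (A.1) with $k=p^2$ and $q=2q_2$, we have $\Delta=O_p(r_np^{-\alpha})$. Since $K_n\le p$,
$$K_nr_np^{-\alpha}\le(K_nr_n)^{1-\alpha}r_n^\alpha\to0,$$
which proves the first bound. For the second, (1.1) gives
$$\frac{W^T(Y-W\beta^\star)}n=\frac{W^T\boldsymbol\xi}n+\frac{Z^TX\beta}n+(\hat\Sigma_x-\Sigma_x)\beta-(\hat R-R)\beta^\star.$$
The $j$th coordinate of each term on the right has $L^{q_1}$ norm $O(n^{-1/2})$, uniformly in $j$. For the first two terms, apply (A.2) to the martingale differences $w_{tj}\xi_t$ and $\eta_{tj}\beta^Tx_t$, which are bounded in $L^{q_1}$ by (C1) and (C3). For the last two, use Minkowski's inequality and (C2)–(C4). Now (A.1) with $k=p$ and $q=q_1$ gives $\nu(\beta^\star)=O_p(r_n)$. ∎

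**Proof of (4.2).** Assume $v\ne0$. Let the random vector $u$ equal $\|v\|_1\,\mathrm{sign}(v_j)$ times the $j$th unit vector with probability $|v_j|/\|v\|_1$. Let $\bar u$ be the average of $K_n$ independent copies of $u$. Then $E\bar u=v$, and $\bar u$ has at most $K_n$ nonzero entries. By Jensen's inequality and (3.1),
$$\delta\|v\|_2^2\le\delta E\|\bar u\|_2^2\le E(\bar u^TR\bar u)=v^TRv+\frac{E(u^TRu)-v^TRv}{K_n}\le v^TRv+\frac{A\|v\|_1^2}{K_n}.\qquad ∎$$

**Proof of (4.4).** The vector $v=\hat\beta(J)-\beta$ is supported on $T=J\cup N$. Assume $v\ne0$, choose $i\in T$ with $|v_i|=\|v\|_\infty$, and put $S=T\setminus\{i\}$. Define a vector $a$ supported on $T$ by $a_i=1$ and, if $S\ne\emptyset$, $a_S=-R^{-1}(S)\gamma_i(S)$.

Then $(Ra)_S=0$. By (3.1), $(Ra)_i=a^TRa\ge\delta$ and $\|a\|_1\le1+C^\star$. Using (2.3) on $T$ and $\|v\|_1\le K_n\|v\|_\infty$, we obtain
$$\delta\|v\|_\infty\le|v_i(Ra)_i|=|a^TRv|\le(1+C^\star)\Big(\nu+K_n\Delta\|v\|_\infty+\max_{l\in N\setminus J}|\langle e_J,\mathbf w_l\rangle_n|\Big).$$
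With $M=2(1+C^\star)/\delta$, this gives (4.4) for all admissible $J$ whenever $MK_n\Delta\le1$. By (3.2), that holds w.h.p. ∎

**Proof of (4.5).** Let $\varepsilon=Y-W\beta=\boldsymbol\xi-Z\beta$. By (C8),
$$\mathrm{Var}\big(\|\boldsymbol\xi\|_n^2\big)\le\frac2n\sum_{h=0}^{n-1}|\mathrm{Cov}(\xi_1^2,\xi_{1+h}^2)|\to0.$$
By (1.1), (C3) and (C7),
$$E\|Z\beta\|_n^2=\beta^TRU\le A\|\beta\|_1\|U\|_1\to0.$$
Hence $\|\varepsilon\|_n\to\sigma_\xi$ in probability. The upper bound follows because w.h.p.
$$\hat\sigma_J\le\|Y\|_n\le\|\varepsilon\|_n+\sqrt A\,\|\beta\|_1.$$
For the lower bound, let $T=J\cup N$ and $v=\hat\beta(T)-\beta$. Applying (4.4) to $T$ gives $\|v\|_1\le K_nM\nu$, so
$$\hat\sigma_J^2\ge\hat\sigma_T^2=\|\varepsilon-Wv\|_n^2\ge\|\varepsilon\|_n^2-2MK_n\nu^2.$$
The right side does not depend on $J$, and it tends to $\sigma_\xi^2>0$ in probability because $K_n\nu^2=O_p(r_n)$. ∎
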